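# How Many Labels Can Unlabeled Data Save? A Sharp Staircase for Multi-Class In-Context Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlabeled examples in a prompt are known to improve in-context learning (ICL) of Gaussian classes when the classes are well separated, or when there are only two. We determine how many labels they save for $C$ overlapping classes, with no separation or genericity assumption. Suppose the class means lie in a ball of radius $\Delta\le1$ in $\mathbb R^d$ and must be estimated to constant relative error. The number of labels needed is then a *staircase* in the number $M$ of unlabeled examples. For every fixed $\ell\ge1$, when $M$ lies between $\Delta^{-4\ell}$ and $\Delta^{-4\ell-4}$ (up to explicit factors polynomial in $C$ and $d$), it is
$$\Theta\big(\Delta^{-2}\,C\min\{d,\;C^{1/(2\ell-1)}\}\big).$$
The lower bound holds for every learner. The upper bound is attained by a two-layer transformer with idealized MLPs, though not in polynomial time. The main ingredient is a geometric theorem: configurations of $C$ points that share a moment tensor of even order $k$ have metric entropy $O(C^{k/(k-1)})$ at constant scale. This exponent is optimal, whereas earlier covering arguments give $1+2/k$.

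## 1 Introduction

Transformers (Vaswani et al., 2017) can solve a new task from examples placed in their prompt, an ability known as in-context learning (Brown et al., 2020). The expensive part of such a prompt is its labels. Liu and Yang (2025) therefore proposed *augmented ICL*, in which $N$ labeled examples come with $M$ unlabeled ones. For $C$ Gaussian classes, they constructed a transformer whose chain of thought (CoT) runs an expectation-maximization algorithm. They bounded its squared estimation error by $O(1/(N+M^{1/4}))$.

That analysis is local and requires well-separated classes. Its constants also absorb the dimension and the number of classes, so it does not say how many labels are saved. Sharp answers are known for two classes, where unlabeled data reveal the line through the two means. With many classes, knowing the span of the means still leaves up to $C^2$ unknown parameters. This raises the following question.

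> *How many labels does multi-class ICL need when the prompt also contains $M$ unlabeled examples?*

We answer it for overlapping classes, whose means have norm at most $\Delta\le1$ in units of the noise. For $d\ge C$ the answer is as follows. The first row omits factors polynomial in $C$ and $d$. The second omits only constants.

| Unlabeled examples | below $\Delta^{-4}$ | $\Delta^{-4}$ to $\Delta^{-8}$ | $\Delta^{-8}$ to $\Delta^{-12}$ | $\Delta^{-12}$ to $\Delta^{-16}$ | $\cdots$ |
|---|---|---|---|---|---|
| Labels needed | $Cd/\Delta^2$ | $C^2/\Delta^2$ | $C^{4/3}/\Delta^2$ | $C^{6/5}/\Delta^2$ | $\cdots$ |

The paper makes three contributions.

- **Label Savings without Separation.** A transformer that averages polynomial features of degree $2\ell$ over the prompt replaces the dimension $d$ in the supervised label complexity by $\min\{d,C^{1/(2\ell-1)}\}$. This holds for every configuration of means (Theorem 1).

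- **Entropy of Moment Constraints.** In dimension $r$ the means have $Cr$ parameters, and their moment of order $2\ell$ imposes about $r^{2\ell}$ equations. The counts balance at $r=C^{1/(2\ell-1)}$. We prove that this count gives the correct entropy in the worst case, even though the equations can be highly dependent (Theorem 2).

- **Matching Limits.** No learner can do better, whatever its depth, CoT length or training (Theorem 3). Along each step, increasing $M$ saves at most a constant factor of labels. The same staircase governs the cross-entropy of label prediction (Corollary 2).

## 2 Related Works

**ICL with Unlabeled Data.** Concurrently with Liu and Yang (2025), Li et al. (2025) showed that multi-layer linear attention uses unlabeled data in binary classification through powers of the sample covariance. Lutz et al. (2026) study the layerwise dynamics of transformers on multi-class prompts, including partially labeled ones. These works concern mechanisms and do not determine the label complexity.

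**Semi-supervised Learning.** If the mixture is known, labels serve only to name its components (Castelli and Cover, 1995; Dan et al., 2018). For two symmetric classes and finite $M$, Lelarge and Miolane (2019) computed the asymptotic Bayes risk and Ţifrea et al. (2023) found the minimax rate. The latter is the closest statistical result, and it gives our first drop when $C=2$. For general $C$, that drop comes from spectral projection (Vempala and Wang, 2004) and occurs at the order of the spectral threshold (Lesieur et al., 2016). The main new content here is the sequence of later steps.

**Moments of Mixtures.** At low signal-to-noise ratio, samples reveal a mixture one moment at a time (Wu and Yang, 2020; Doss et al., 2023). Regev and Vijayaraghavan (2017) obtained lower bounds by counting mixtures with nearly equal moments. For *generic* points, the parameter count above is justified by Alexander and Hirschowitz (1995).

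For arbitrary points, the closest result is that of Diakonikolas and Kane (2020). It implies that a moment of even order $k$ confines each mean to a set of metric entropy $\tilde O(C^{2/k})$, giving $\tilde O(C^{1+2/k})$ in total. Treating the means separately cannot give our exponent. For example, spherical $4$-designs with $C=O(d^2)$ points exist in infinitely many dimensions (König, 1995). All rotations of such a design share its fourth moment, so one mean can range over a sphere of dimension of order $\sqrt C$. Our proof therefore treats the means jointly.

## 3 Preliminaries

**Notations.** We write $\mathbb B_d$ for the unit ball of $\mathbb R^d$, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The standard Gaussian density is $\varphi$, and $\mathrm{He}_k$ is the monic Hermite polynomial for it. Mutual information $I(\cdot\,;\cdot)$ is in nats. The positive constants $c,K$ may change from line to line. They depend only on the order ($\ell$ or $k$) and the accuracy ($\eta$ or $\varepsilon$), never on $C,d,\Delta,N,M$.

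### 3.1 Transformer Architecture

We use the encoder of Liu and Yang (2025). Each layer applies residual attention,
$$\mathbf H\mapsto\mathbf H+(\mathbf{VH})\,\mathrm{softmax}\big((\mathbf{KH})^\top\mathbf{QH}\big),$$
followed by a token-wise MLP. As in their construction, an MLP may realize any fixed token-wise function. An example token holds its features, its label if present, its position and zero padding. The prompt ends with $C$ reasoning tokens, from which the estimated means are read.

### 3.2 Augmented In-context Learning

Let $C\ge2$ and $0<\Delta\le1$. A task is a matrix $\mathbf M=[\mu_1,\dots,\mu_C]$ in
$$\mathcal M_\Delta=\{\mathbf M\in\mathbb R^{d\times C}:\ \|\mu_i\|\le\Delta\text{ for all }i\}.$$
An example has a uniform label $y\in[C]$ and features $x\sim\mathcal N(\mu_y,\mathbf I_d)$. The marginal density of $x$ is $p_{\mathbf M}$. An instance $\mathcal I$ consists of $N$ labeled and $M$ unlabeled independent examples.

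A *learner* is any possibly randomized map $\mathcal I\mapsto\hat{\mathbf M}$. Its relative risk is
$$\mathcal R(\hat{\mathbf M},\mathbf M)=\frac{\mathbb E\|\hat{\mathbf M}-\mathbf M\|_F^2}{C\Delta^2}.$$
The zero estimate has risk at most $1$. The *label complexity* $N^*_\eta(M)$ is the least $N$ for which some learner has risk at most $\eta$ on all of $\mathcal M_\Delta$. We define the effective dimensions
$$r_0=d,\qquad r_\ell=\min\{d,\;C^{1/(2\ell-1)}\}\quad(\ell\ge1).$$

## 4 Expressiveness: Label Savings from Unlabeled Data

Set $M_0=0$, $M_1=C^2d\,\Delta^{-4}$, and
$$M_\ell=M_1+C^2r_1\Big(\frac{\log(eC)}{\Delta}\Big)^{4\ell}\qquad(\ell\ge2).$$

**Theorem 1 (Class Mean Estimation).** *Fix an integer $\ell\ge0$ and $\eta\in(0,1)$. There is a constant $K$ such that, if*
$$M\ge KM_\ell\quad\text{and}\quad N\ge K\,Cr_\ell/\Delta^2,$$
*then a two-layer transformer of width at most $K(Cd+d^{2\ell+1})$ has $\mathcal R(\hat{\mathbf M},\mathbf M)\le\eta$ for every $\mathbf M\in\mathcal M_\Delta$.*

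*Proof sketch.* In **Step 1**, the unlabeled covariance reduces the dimension to $r_1$. In **Step 2**, we estimate the moment of order $2\ell$ and keep the configurations that agree with it. In **Step 3**, the labels select one element of a net of these configurations, at a cost proportional to the logarithm of its size. The complete proof is in Appendix B.

**Remark 1.** The theorem holds task by task, so it covers every pretraining distribution on $\mathcal M_\Delta$. Any near-minimizer of the final-answer squared loss over this architecture has correspondingly small average risk. The statement is statistical: the last MLP searches an exponentially large set, and we do not analyze training dynamics.

The difficulty is to bound the size of the net. For $h=(h_1,\dots,h_C)\in\mathbb B_d^C$, encode its moment of order $k$ by the polynomial
$$F_h(u)=\sum_{i=1}^C\langle h_i,u\rangle^k .$$

**Theorem 2 (Entropy of Moment Constraints).** *Fix an even $k\ge4$ and $\varepsilon\in(0,1)$. There are constants $c,K$ such that the following holds for all $d\le C$, with $\delta=c/\log^k(eC)$. Suppose that all distinct $h,h'$ in a set $\mathcal H\subset\mathbb B_d^C$ satisfy*
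$$\|h-h'\|_F^2>\varepsilon C\qquad\text{and}\qquad\sup_{u\in\mathbb B_d}|F_h(u)-F_{h'}(u)|\le\delta .$$
*Then $\log|\mathcal H|\le KC^{k/(k-1)}$.*

*Proof sketch.* Draw $h$ uniformly from $\mathcal H$ and observe randomly chosen points $h_i$ in Gaussian noise. **Step 1** shows that sums of even powers cannot fall far below their conditional expectations, uniformly over directions. **Step 2** applies this to the changes in the posterior means. If one point could be located much better by observing it more precisely, it would create an excess in $F_h$ that the other points cannot cancel.

**Step 3** concludes that many weak observations carry little more information than a few strong ones with the same total signal. The latter carry little, because they involve few points. **Step 4** converts this into a bound on $|\mathcal H|$. The complete proof is in Appendix A.

**Remark 2.** Evenness is necessary, since all configurations made of pairs $\pm h_i$ have the same odd moments. The exponent cannot be lowered, since the proof of Theorem 1 would then contradict Theorem 3 below.

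## 5 Limits of Augmented ICL

**Theorem 3 (Lower Bound).** *Fix an integer $\ell\ge0$. There is a constant $c$ such that, if*
$$M\le c\,C^2r_\ell\,\Delta^{-4\ell-4}\quad\text{and}\quad N\le c\,Cr_\ell/\Delta^2,$$
*then there is a prior on $\mathcal M_\Delta$ under which every learner has average risk at least $1/10$.*

*Proof sketch.* In **Step 1**, we draw random pairs $\pm\mu_i$ in dimension of order $r_\ell$ and reveal their first $2\ell+1$ moments exactly. In **Step 2**, a Jacobian estimate and Bézout's theorem show that the means remain spread out. In **Step 3**, we bound the further information in the prompt. The complete proof is in Appendix C.

Theorems 1 and 3 together give the main result.

**Corollary 1 (The Staircase).** *Fix $\ell\ge0$ and $0<\eta<1/10$. If $KM_\ell\le M\le cC^2r_\ell\Delta^{-4\ell-4}$, then*
$$c\,Cr_\ell/\Delta^2\ \le\ N^*_\eta(M)\ \le\ K\,Cr_\ell/\Delta^2 .$$
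*In particular, for any $C,d$ and $4\ell<\gamma<4\ell+4$, this holds for $M=\lceil\Delta^{-\gamma}\rceil$ once $\Delta$ is small enough.*

We next consider prediction on a fresh example $(x,y)$. The excess cross-entropy of a predictor $\hat p$ is
$$\mathcal E(\hat p,\mathbf M)=\mathbb E\log\frac{p_{\mathbf M}(y\mid x)}{\hat p(y\mid x,\mathcal I)}.$$
Uniform guessing has excess at most $\Delta^2/2$.

**Corollary 2 (Label Prediction).** *Under the conditions of Theorem 1, the predictor $p_{\hat{\mathbf M}}(y\mid x)$ has excess at most $\eta\Delta^2/2$ on all of $\mathcal M_\Delta$. Under the conditions of Theorem 3, if $\Delta\le1/30$, every predictor has excess at least $\Delta^2/40$ on some task.*

**Remark 3.** If the unordered means were known, $O(C\log C/\Delta^2)$ labels would suffice, by Lemma 3 applied to their $C!$ orderings. Theorem 3 shows that no polynomial number of unlabeled examples, in $C$, $d$ and $1/\Delta$, matches this oracle uniformly. The two-point argument in Appendix C also gives worst-case squared error $\Omega(1/N)$ for every $M$. Hence the constants in a bound of the form $O(1/(N+\mathrm{poly}(M)))$ must depend on the task.

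**Remark 4.** The theorems locate the drop to level $\ell$ up to constants when $\ell=1$. They locate it up to powers of $\log C$ when $\ell=2$ or $r_{\ell-1}=d$. In the remaining cases, its position is determined up to a further factor $r_1/r_{\ell-1}\le C$.

## 6 Conclusion

For overlapping Gaussian classes, unlabeled data save labels by lowering the effective dimension from $d$ to $C$, $C^{1/3}$, $C^{1/5}$ and so on, with one step for each even moment they reveal. Two questions remain open: whether the steps with $\ell\ge2$ can be reached in polynomial time, and how the label complexity depends on $\eta$ as $\eta\to0$.

---

# Supplementary Materials

## A Proof of Theorem 2

In Steps 1–3, $K$ depends only on $k$.

**Step 1: We bound the lower deviations of even powers.** The proof uses the Gaussian smoothing method of Audibert and Catoni (2011) and Oliveira (2016), which Zhivotovskiy (2024) applied to tensors.

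**Lemma 1.** *Let $v_1,\dots,v_s\in\mathbb R^d$ be adapted to a filtration $(\mathcal F_n)$, and write $\mathbb E_n=\mathbb E[\,\cdot\mid\mathcal F_n]$. Let $\tau>0$. Suppose that $\|v_n\|\le2$ and $\mathbb E_{n-1}\langle v_n,u\rangle^{2k}\le K\tau^{-k}$ for all $u\in\mathbb B_d$. Then*
$$\mathbb E\sup_{u\in\mathbb B_d}\sum_{n=1}^s\Big(\mathbb E_{n-1}\langle v_n,u\rangle^k-\langle v_n,u\rangle^k\Big)\le K\sqrt s\,\tau^{-(k-1)/2}.$$

*Proof.* For $w\in\mathbb R^d$, let
$$f_n(w)=\|v_n\|^k\,\mathrm{He}_k\big(\langle v_n,w\rangle/\|v_n\|\big).$$
This extends to a polynomial in $(v_n,w)$. Since $k$ is even, $f_n\ge-b$ for a constant $b=b(k)>0$. Also $f_n^2\le K(1+\langle v_n,w\rangle^{2k})$. Put $\rho_u=\mathcal N(\sqrt\tau u,\mathbf I_d)$. By Lemma 5 and the hypotheses, for $u\in\mathbb B_d$,
$$\int f_n\,d\rho_u=\tau^{k/2}\langle v_n,u\rangle^k,\qquad\int\mathbb E_{n-1}f_n^2\,d\rho_u\le K.\tag{1}$$

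Fix $0<\theta\le1/b$. Because $e^x\le1+x+x^2$ for $x\le1$, the variable
$$Z(w)=\exp\sum_{n=1}^s\Big(\theta\,\mathbb E_{n-1}f_n(w)-\theta f_n(w)-\theta^2\,\mathbb E_{n-1}f_n(w)^2\Big)$$
has mean at most $1$ for every $w$. The Donsker–Varadhan inequality and $\mathrm{KL}(\rho_u\|\rho_0)\le\tau/2$ give, simultaneously for all $u\in\mathbb B_d$,
$$\int\log Z\,d\rho_u\le\frac\tau2+\log\int Z\,d\rho_0 .$$
The last term has nonpositive mean by Jensen's inequality. By (1), the expectation in the lemma is therefore at most $\tau^{-k/2}\big(K\theta s+\tau/(2\theta)\big)$.

If $s\ge b^2\tau$, take $\theta=\sqrt{\tau/s}$. Otherwise, drop the nonpositive terms $-\langle v_n,u\rangle^k$. What remains is at most $Ks\tau^{-k/2}\le Kb\sqrt s\,\tau^{-(k-1)/2}$. ∎

**Step 2: We show that a more precise look at one point barely lowers its error.** The set $\mathcal H$ is finite, since it is bounded and separated. Let $h$ be uniform on it. An *observation of strength $t$* is
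$$O_n=(i_n,Y_n),\qquad Y_n=\sqrt t\,h_{i_n}+\xi_n .$$
Here the $i_n$ are uniform in $[C]$ and the $\xi_n$ are standard Gaussian, all independent of each other and of $h$.

Let $m_n(\tau,t)$ be the minimum mean squared error for $h_{i_n}$ from $n$ observations, where the first $n-1$ have strength $t$ and the last has strength $\tau$. Define
$$\omega(s,\tau)=\delta^{1/k}+\Big(\frac{C^2}{s\,\tau^{k-1}}\Big)^{1/(2k)}.$$

**Lemma 2.** *For $1\le s\le C$ and $0<\tau\le t$,*
$$\frac1s\sum_{n=1}^s\big(m_n(\tau,t)-m_n(t,t)\big)\le K\omega(s,\tau).$$

*Proof.* If $\tau<1$, then $m_n\le1\le\omega(s,\tau)$. Assume $\tau\ge1$. With fresh standard Gaussians $\tilde\xi_n$, form the degraded observations
$$Y'_n=\sqrt{\tau/t}\,Y_n+\sqrt{1-\tau/t}\,\tilde\xi_n=\sqrt\tau\,h_{i_n}+\xi_n'.$$
Let $\mathcal F_n$ be generated by all the indices $i_1,\dots,i_s$ and by $(Y_a,Y'_a)_{a\le n}$. Set
$$e_n=\mathbb E[h_{i_n}\mid\mathcal F_n]-\mathbb E[h_{i_n}\mid\mathcal F_{n-1},Y_n'].$$
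Then $\|e_n\|\le2$. Unused indices, and degraded copies of observations already seen, do not change the posterior. Orthogonality of conditional expectations therefore gives
$$\mathbb E\langle e_n,h_{i_n}\rangle=\mathbb E\|e_n\|^2=m_n(\tau,t)-m_n(t,t).\tag{2}$$

Substituting $h_{i_n}=(Y_n'-\xi_n')/\sqrt\tau$ yields
$$\sqrt\tau\,e_n=\mathbb E[\xi'_n\mid\mathcal F_{n-1},Y_n']-\mathbb E[\xi_n'\mid\mathcal F_n].$$
The vector $\xi_n'$ is standard Gaussian and independent of $\mathcal F_{n-1}$. By conditional Jensen, $\mathbb E_{n-1}\langle e_n,u\rangle^{2k}\le K\tau^{-k}$ for $u\in\mathbb B_d$.

Let $\nu_n$ be the conditional law of $e_n$ given $\mathcal F_{n-1}$, and let $P_n(u)=\int\langle v,u\rangle^k\,\nu_n(dv)$. Fix $h^0\in\mathcal H$. By homogeneity, $|F_h-F_{h^0}|\le2^k\delta$ on $2\mathbb B_d$. Since $F_{h^0}$ is deterministic, $\mathbb EF_{h^0}(e_n)=\mathbb E\int F_{h^0}\,d\nu_n$. Hence
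$$\mathbb E\sum_{i=1}^C\langle e_n,h_i\rangle^k\le\mathbb E\sum_{i=1}^CP_n(h_i)+2^{k+1}\delta .$$

Sum over $n$ and separate the terms with $i=i_n$:
$$\mathbb E\sum_{n}\langle e_n,h_{i_n}\rangle^k\le2^{k+1}\delta s+\mathbb E\sum_nP_n(h_{i_n})+\sum_{i=1}^C\mathbb E\sup_{u\in\mathbb B_d}\sum_{n:\,i_n\ne i}\big(P_n(u)-\langle e_n,u\rangle^k\big).$$
The indices are $\mathcal F_0$-measurable, so Lemma 1 applies to $v_n=e_n\mathbf 1_{\{i_n\ne i\}}$. It bounds the last term by $KC\sqrt s\,\tau^{-(k-1)/2}$. The middle term is at most $Ks\tau^{-k/2}$, which obeys the same bound because $s\le C$ and $\tau\ge1$. Divide by $s$, apply Jensen's inequality to $x\mapsto x^k$, and use (2). ∎

**Step 3: We trade many weak observations for a few strong ones.** As in area-theorem arguments from coding theory (Méasson et al., 2009), we compare two derivatives of the mutual information.

Let $I_n(t)=I(h;O_1,\dots,O_n)$ at strength $t$, with $I_0=0$. Lemma 4 and exchangeability give
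$$I_n'(t)=\frac n2\,m_n(t,t),\qquad I_n(t)-I_{n-1}(t)=\frac12\int_0^tm_n(\tau,t)\,d\tau .$$
The differences in Lemma 2 are nonnegative, and $\int_0^t\omega(s,\tau)\,d\tau\le2t\,\omega(s,t)$. Thus, for $s\le C$,
$$E_s(t):=\sum_{n=1}^s\big(n(I_n-I_{n-1})-tI_n'\big)\le Ks^2t\,\omega(s,t).$$

Put $S_s=\sum_{n\le s}I_n$ and $\Psi_s(t)=S_s(t)/(s(s+1)t)$, with $S_0=\Psi_0=0$. Summation by parts gives $E_s=sS_s-(s+1)S_{s-1}-tS_s'$. Rearranging,
$$t\Psi_s'-(s-1)(\Psi_s-\Psi_{s-1})=-\frac{E_s}{s(s+1)t}\ge-K\omega(s,t).\tag{3}$$

Fix $t_0\ge1$. For $t\ge t_0$, let $p=t_0/t$, let $B\sim\mathrm{Binomial}(C-1,p)$, and set $\Phi(t)=\mathbb E\,\Psi_{1+B}(t)$. For any function $f$, we have $p\frac{d}{dp}\mathbb Ef(B)=\mathbb E[B(f(B)-f(B-1))]$. Also $\mathbb E[1/(1+B)]\le1/(Cp)$. By (3) and Jensen's inequality,
$$t\,\Phi'(t)\ge-K\,\mathbb E\,\omega(1+B,t)\ge-K\Big[\delta^{1/k}+\Big(\frac{C}{t_0\,t^{k-2}}\Big)^{1/(2k)}\Big].$$
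Integrating from $t_0$ to $Ct_0$ and using $k>2$, we obtain
$$\Phi(t_0)\le\Phi(Ct_0)+K\Big[\delta^{1/k}\log C+(C/t_0^{k-1})^{1/(2k)}\Big].$$

The Gaussian capacity bound gives $I_n(t)\le\frac{nd}2\log(1+t/d)\le\frac n2\sqrt{dt}$. Since $d\le C$, it follows that $\Phi(Ct_0)\le t_0^{-1/2}$.

At the other endpoint, the observations are i.i.d. given $h$, so $I_n$ is concave in $n$. Hence $I_n\ge\frac nCI_C$ for $n\le C$, and $\Phi(t_0)=\Psi_C(t_0)\ge I_C(t_0)/(2Ct_0)$. We conclude that
$$I_C(t_0)\le2Ct_0\,\beta,\qquad\beta:=t_0^{-1/2}+K\Big[\delta^{1/k}\log C+(C/t_0^{k-1})^{1/(2k)}\Big].\tag{4}$$

**Step 4: We bound $|\mathcal H|$.** Let $W_i=\sqrt{t_0}\,h_i+z_i$ for all $i\in[C]$, with independent standard Gaussians $z_i$. For any $A\subset[C]$, the chain rule and conditional independence give
$$I(h;W_A)\ge\sum_{i\in A}I(h;W_i\mid W_1,\dots,W_{i-1}).$$
Each $i$ appears among $i_1,\dots,i_C$ with probability at least $1/2$. Therefore $I(h;W)\le2I_C(t_0)\le4Ct_0\beta$. By Lemma 4,
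$$\mathbb E\|h-\mathbb E[h\mid W]\|_F^2\le2I(h;W)/t_0\le8C\beta .$$

Take $t_0=K_0C^{1/(k-1)}$. Choose $K_0$ large and the constant $c$ in $\delta$ small, so that $\beta\le\varepsilon/64$. By Markov's inequality, the squared error is at most $\varepsilon C/4$ with probability at least $1/2$. In that case $h$ is the element of $\mathcal H$ nearest to $\mathbb E[h\mid W]$. Fano's inequality now gives
$$\log|\mathcal H|\le2I(h;W)+2\log2\le K_0C^{k/(k-1)}+2.\qquad∎$$

## B Proof of Theorem 1

Put $\varepsilon=\eta/13$ and $k=2\ell$, and split the unlabeled examples into two halves.

**Step 1: We reduce the dimension.** If $\ell=0$ or $d\le C$, let $V=\mathbb R^d$. Otherwise, let $\hat A$ be the average of $xx^\top-\mathbf I_d$ over the first half, and let $V$ be spanned by its top $C$ eigenvectors. Write $P$ for the projection onto $V$, and $P^\perp=\mathbf I_d-P$.

The matrix $A=\mathbb E\hat A=\frac1C\sum_i\mu_i\mu_i^\top$ has rank at most $C$. Weyl's inequality gives $\|P^\perp AP^\perp\|\le2\|\hat A-A\|$. Apply Lemma 6 after multiplying each example by an independent random sign, which leaves $\hat A$ unchanged. Since $M\ge KM_1$,
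$$\frac1C\,\mathbb E\|P^\perp\mathbf M\|_F^2=\mathbb E\,\mathrm{tr}(P^\perp AP^\perp)\le KC\sqrt{d/M}\le\varepsilon\Delta^2.\tag{5}$$
If $V=\mathbb R^d$, the left side is zero. Let $h_i=P\mu_i/\Delta$, which lies in the unit ball $\mathbb B_V$ of $V$.

**Step 2: We construct a net of candidates.** For $\ell\le1$, let $\hat{\mathcal H}=\mathbb B_V^C$.

For $\ell\ge2$, condition on the first half, and note that $\dim V=r_1\le C$. By polarization, a homogeneous polynomial $G$ of degree $k$ is $K\sup_{\mathbb B_V}|G|$-Lipschitz on $\mathbb B_V$. Hence there is a set $\mathcal U$ of at most $K^{r_1}$ unit vectors in $V$ such that every such $G$ satisfies
$$\sup_{\mathbb B_V}|G|\le2\max_{\mathcal U}|G|.\tag{6}$$

For $u\in\mathcal U$, the variable $C\Delta^{-k}\mathrm{He}_k(\langle x,u\rangle)$ has mean $F_h(u)$ by Lemma 5, and variance at most $KC^2\Delta^{-2k}$. Divide the second half into $\lceil Kr_1\rceil$ equal groups, discarding any remainder. Let $\hat F(u)$ be a median of the group averages of this variable. Chebyshev's and Hoeffding's inequalities and a union bound show that, with probability at least $1-\varepsilon$,
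$$\max_{\mathcal U}|\hat F-F_h|\le KC\Delta^{-k}\sqrt{r_1/M}\le\delta/4 .$$
Here $\delta$ is the tolerance in Theorem 2, and the last inequality uses $M\ge KM_\ell$. Define
$$\hat{\mathcal H}=\{h'\in\mathbb B_V^C:\ \max_{\mathcal U}|F_{h'}-\hat F|\le\delta/4\},$$
replacing it by $\{0\}$ if it is empty. By (6), the polynomials of any two members differ by at most $\delta$ on $\mathbb B_V$.

In all cases, let $\mathcal H$ be a maximal subset of $\hat{\mathcal H}$ with pairwise squared distances above $\varepsilon C$. A volume comparison gives $\log|\mathcal H|\le KC\dim V$. For $\ell\ge2$, Theorem 2 also gives $\log|\mathcal H|\le KC^{k/(k-1)}$. Thus
$$\log|\mathcal H|\le KCr_\ell.\tag{7}$$
With probability at least $1-\varepsilon$ we have $h\in\hat{\mathcal H}$. By maximality, some member of $\mathcal H$ is then within squared distance $\varepsilon C$ of $h$.

**Step 3: We select a candidate using the labels.** Write $\rho(\mathbf M')=\|\mathbf M'-\mathbf M\|_F^2/C$. The following oracle inequality is standard.

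**Lemma 3.** *Let $\mathcal S\subset\mathcal M_\Delta$ be a fixed finite set, and let $\hat{\mathbf M}$ minimize $\sum_{j\le N}\|x_j-\mu'_{y_j}\|^2$ over $\mathbf M'\in\mathcal S$. Then*
$$\mathbb E\rho(\hat{\mathbf M})\le4\min_{\mathcal S}\rho+16\log|\mathcal S|/N .$$

*Proof.* Let $L(\mathbf M')=\sum_{j\le N}(\|x_j-\mu'_{y_j}\|^2-\|x_j-\mu_{y_j}\|^2)$, so that $\mathbb EL=N\rho$. Integrating out the noise and using $\|\mu_i'-\mu_i\|\le2$,
$$\mathbb Ee^{-L/4}=\Big(\frac1C\sum_ie^{-\|\mu_i'-\mu_i\|^2/8}\Big)^N\le e^{-N\rho/16}.$$
Hence $\mathbb E\max_{\mathcal S}(N\rho/16-L/4)\le\log|\mathcal S|$. Combine this with $\mathbb EL(\hat{\mathbf M})\le N\min_{\mathcal S}\rho$. ∎

Apply the lemma to $\mathcal S=\Delta\mathcal H$, conditionally on the unlabeled data. When $h\notin\hat{\mathcal H}$, use $\rho\le4\Delta^2$ instead. By (5) and (7),
$$\mathcal R(\hat{\mathbf M},\mathbf M)\le8\varepsilon+\frac{KCr_\ell}{N\Delta^2}+4\varepsilon\le\eta .$$

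**Step 4: We implement the estimator.** The first attention layer is zero. Using the position of each token, the first MLP writes the following features into disjoint coordinates:

- for a labeled example, $(x_j,1)$ in the slot of class $y_j$;
- if $\ell\ge1$, for an example in the first half, $x_jx_j^\top$;
- if $\ell\ge2$, for an example in the second half, all monomials of degree at most $k$ in $x_j$, in the slot of its group.

This takes at most $K(Cd+d^{2\ell+1})$ coordinates. The second attention layer has $\mathbf Q=\mathbf K=0$ and copies the average feature vector into unused coordinates of every token.

This average determines $\hat A$ and all group averages in Step 2. It also determines the objective in Step 3 up to an additive constant. The second MLP therefore computes $\hat{\mathbf M}$ and writes $\hat\mu_i$ into reasoning token $i$. ∎

## C Proof of the Lower Bounds

### C.1 Proof of Theorem 3

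Let $k=2\ell$ and $p=\lfloor C/2\rfloor$. Put $r=d$ if $\ell=0$, and otherwise put $r=\min\{d,\lfloor aC^{1/(k-1)}\rfloor\}$, where $a=a(k)\in(0,1)$ is small. Write $n=pr$, and let $n_0$ be a large constant.

Suppose first that $n<n_0$, which includes the case $r=0$. Then $Cr_\ell$ is bounded by a constant, so $N\Delta^2\le1/4$ for small $c$. Let $\mathbf M_0$ consist of $p$ copies of a pair $\pm\mu$ with $\|\mu\|=\Delta$, together with a zero column if $C$ is odd. The tasks $\pm\mathbf M_0$ have the same unlabeled distribution. By Pinsker's inequality, the laws of their instances are within total variation $\sqrt{N\Delta^2}\le1/2$. The uniform prior on these two tasks thus has Bayes risk at least $\frac{2p}C\cdot\frac12\ge\frac13$.

From now on $n\ge n_0$, and so $n\ge cCr_\ell$.

**Step 1: We define the prior and the revealed moments.** Let $g$ be uniform on $[-1,1]^{p\times r}$, with rows $g_i$ regarded as vectors in $\mathbb R^d$. Set
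$$\mu_{2i-1}=-\mu_{2i}=\Delta g_i/\sqrt r,$$
with $\mu_C=0$ if $C$ is odd. Let $T_j=\frac1C\sum_i\mu_i^{\otimes j}$. These tensors vanish for odd $j$.

For $\ell=0$ nothing is revealed, and $f$ below is the empty statistic. For $\ell\ge1$, let $L_0,L_1,\dots$ be the orthonormal polynomials of the uniform law on $[-1,1]$. Let $\Lambda_j$ be the mean-zero antiderivative of $L_j$, which satisfies $|\Lambda_j|\le2$ on $[-1,1]$. For $b\in[r]$ and $\alpha\in\mathbb Z_{\ge0}^b$ with $|\alpha|\le k-1$, define
$$f_{b,\alpha}(g)=\frac1{\sqrt p}\sum_{i=1}^p\Lambda_{\alpha_b}(g_{ib})\prod_{j<b}L_{\alpha_j}(g_{ij}).$$
There are $m_b\le(2r)^{k-1}$ statistics for each $b$. Their total number $m$ satisfies $m/n\le3(2a)^{k-1}$.

By induction on the degree, the summands and the constants span all polynomials of degree at most $k$ in $g_i$. Thus $f=(f_{b,\alpha})$ determines $T_1,\dots,T_{k+1}$. The summands are centered and independent over $i$, so $\mathbb E\|f\|^2\le4m$.

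**Step 2: We show that $f$ does not locate $g$.** We claim that there are an event $\mathcal G$ determined by $g$, with $\mathbb P(\mathcal G)\ge0.8$, and an absolute constant $c_0>0$ such that
$$\mathbb P\big(\mathcal G,\ \|g-\psi(f)\|_F^2\le n/4\big)\le e^{-c_0n}\tag{8}$$
for every measurable $\psi$ with values in $[-1,1]^{p\times r}$.

Each entry of $g$ has variance $1/3$. By Hoeffding's inequality, any fixed set of at least $0.9n$ entries lies within squared distance $n/4$ of a given point of its cube with probability at most $e^{-2c_0n}$. This proves (8) for $\ell=0$, with $\mathcal G$ the whole space.

For $\ell\ge1$, consider the $m_b\times p$ matrix
$$J_b=\Big(\frac{\partial f_{b,\alpha}}{\partial g_{ib}}\Big)_{\alpha,i}=\Big(p^{-1/2}\prod_{j\le b}L_{\alpha_j}(g_{ij})\Big)_{\alpha,i}.$$
The columns of $\sqrt p\,J_b$ are i.i.d. with identity second moment. Their linear functionals are polynomials of degree at most $k-1$ on a cube. Lemmas 7 and 8 therefore give $J_bJ_b^\top\succeq\frac12\mathbf I$ with probability at least $1-1/(10r)$, provided $a$ is small. Let $\mathcal G$ be the event that this holds for all $b$ and that $\|f\|^2\le40m$. Then $\mathbb P(\mathcal G)\ge0.8$.

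On $\mathcal G$, the Cauchy–Binet formula shows that each $J_b$ has a maximal minor whose square is at least $2^{-m_b}/\binom p{m_b}$. The statistic $f_{b,\alpha}$ does not involve columns of $g$ after $b$, so these minors form the diagonal blocks of a block triangular matrix. Since $\prod_b\binom p{m_b}\le\binom nm$, some set $A$ of $m$ entries of $g$ satisfies
$$|\det(\partial f/\partial g_A)|\ge\kappa:=\Big(2^m\binom nm\Big)^{-1/2}.$$

Take a union bound over $A$. For fixed $A$ and $g_{A^c}$, change variables from $g_A$ to $f$ on the region where this determinant bound holds. By Bézout's theorem, each value of $f$ has at most $k^m$ preimages with nonzero Jacobian. The density of $g_A$ is at most $1$. The area formula and Fubini's theorem thus bound the left side of (8) by
$$\sum_{|A|=m}\frac{k^m}\kappa\int_{\|w\|^2\le40m}\mathbb P\big(\|g_{A^c}-\psi(w)_{A^c}\|^2\le n/4\big)\,dw\ \le\ \binom nm^{3/2}K^me^{-2c_0n}.$$
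Here $K$ does not depend on $a$. Taking $a$ small makes $m/n$ small enough that (8) follows.

**Step 3: We bound the remaining information.** Let $g'$ be a conditionally independent copy of $g$ given $f$, with task $\mathbf M'$ and moments $T_j'$. We use the moment comparison of Wu and Yang (2020). The means sum to zero, so Jensen's inequality gives $p_{\mathbf M'}\ge e^{-1/2}\varphi$. By Lemma 5,
$$\mathrm{KL}(p_{\mathbf M}\|p_{\mathbf M'})\le\chi^2(p_{\mathbf M}\|p_{\mathbf M'})\le e^{1/2}\sum_{j\ge k+2}\frac{\|T_j-T_j'\|_F^2}{j!}.$$

The rows of $g$ are independent, so
$$\mathbb E\|T_j-T'_j\|_F^2\le2\,\mathbb E\|T_j-\mathbb ET_j\|_F^2\le4\Delta^{2j}/C.$$
Use $p_{\mathbf M'}$ as the reference law for unlabeled features and $\varphi$ for labeled features. The variational upper bound on mutual information gives
$$I(g;\mathcal I\mid f)\le\frac{N\Delta^2}2+\frac{5M\Delta^{4\ell+4}}C\le\frac{c_0n}{20},$$
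once the constant in the theorem is small.

Let $\hat g=\mathbb E[g\mid\mathcal I]$ and $\mathcal A=\mathcal G\cap\{\|g-\hat g\|_F^2\le n/4\}$. If $g$ and $\mathcal I$ were drawn independently given $f$, then $\hat g$ would be a randomized function of $f$. By (8), $\mathcal A$ would then have probability at most $e^{-c_0n}$. Data processing for relative entropy gives, for large $n_0$,
$$\mathbb P(\mathcal A)\le\frac{I(g;\mathcal I\mid f)+\log2}{c_0n}\le0.1 .$$
So $\|g-\hat g\|_F^2>n/4$ with probability at least $0.7$. The Bayes risk is therefore
$$\frac2{Cr}\,\mathbb E\|g-\hat g\|_F^2\ge\frac{0.35\,p}C>\frac1{10}.\qquad∎$$

### C.2 Proof of Corollary 2

The relative entropy between the conditional laws of $y$ given $x$ is at most that between the joint laws. The latter equals $\|\hat{\mathbf M}-\mathbf M\|_F^2/(2C)$, which proves the upper bound.

For the lower bound, use the prior from Theorem 3. Under it, $\sum_i\mu_i=0$. The least average excess is $I(y;x\mid\mathbf M)-I(y;x\mid\mathcal I)$.

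Suppose $v$ is centered with $\|v\|\le R\le1$, and $v'$ is an independent copy. The law $q$ of $v$ plus standard Gaussian noise satisfies
$$\mathrm{KL}(q\|\varphi)\le\chi^2(q\|\varphi)=\mathbb Ee^{\langle v,v'\rangle}-1\le R^4.\tag{9}$$
Applying (9) with $R=\Delta$ gives
$$I(y;x\mid\mathbf M)=\tfrac12\mathbb E\|\mu_y\|^2-\mathbb E\,\mathrm{KL}(p_{\mathbf M}\|\varphi)\ge\tfrac12\mathbb E\|\mu_y\|^2-\Delta^4.$$

Let $\bar\mu_i=\mathbb E[\mu_i\mid\mathcal I]$. Centering the law of $x$ given $(y,\mathcal I)$ and applying (9) with $R=2\Delta$ gives
$$I(y;x\mid\mathcal I)\le\mathbb E\,\mathrm{KL}(P_{x\mid y,\mathcal I}\|\varphi)\le\tfrac12\mathbb E\|\bar\mu_y\|^2+16\Delta^4 .$$
Hence, for $\Delta\le1/30$, the average excess is at least
$$\tfrac12\mathbb E\|\mu_y-\bar\mu_y\|^2-17\Delta^4\ge\Delta^2/20-17\Delta^4\ge\Delta^2/40.\qquad∎$$

## D Auxiliary Lemmas

**Lemma 4 (Guo et al., 2005).** *Let $X$ be a square-integrable random vector, and let $Y_t=\sqrt tX+\xi$, where $\xi$ is standard Gaussian and independent of $(X,U)$. Then*
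$$\frac d{dt}I(X;Y_t\mid U)=\frac12\,\mathbb E\|X-\mathbb E[X\mid Y_t,U]\|^2,$$
*and the right side is nonincreasing in $t$.*

**Lemma 5 (Gaussian Identities).** *If $z\sim\mathcal N(0,1)$, then $\mathbb E\,\mathrm{He}_k(a+z)=a^k$. For two tasks with moment tensors $T_j$ and $T'_j$,*
$$\int\frac{(p_{\mathbf M}-p_{\mathbf M'})^2}\varphi=\sum_{j\ge1}\frac{\|T_j-T_j'\|_F^2}{j!}.$$

The first identity follows from the Hermite generating function. The second follows by expanding $\int\varphi(x-a)\varphi(x-b)/\varphi(x)\,dx=e^{\langle a,b\rangle}$.

**Lemma 6 (Vershynin, 2018, Theorem 4.7.1).** *Let $X\in\mathbb R^d$ be centered with covariance $\Sigma$, and suppose $\|\langle X,u\rangle\|_{\psi_2}\le b\|\langle X,u\rangle\|_{L^2}$ for all $u$. The empirical second moment $\hat\Sigma$ of $n\ge d$ independent copies satisfies $\mathbb E\|\hat\Sigma-\Sigma\|\le K_1b^2\|\Sigma\|\sqrt{d/n}$, where $K_1$ is an absolute constant.*

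**Lemma 7 (Bourgain, 1991).** *If $X$ is uniform on a convex body and $G$ is a polynomial of degree at most $k$, then $\mathbb EG(X)^4\le K(\mathbb EG(X)^2)^2$, where $K$ depends only on $k$.*

**Lemma 8 (Oliveira, 2016).** *Let $X_1,\dots,X_p\in\mathbb R^m$ be i.i.d. with $\mathbb EX_1X_1^\top=\mathbf I$ and $\mathbb E\langle X_1,u\rangle^4\le b^2$ for all unit vectors $u$. There is an absolute constant $K_2$ such that, for every $\zeta\in(0,1)$, with probability at least $1-\zeta$,*
$$\frac1p\sum_{i=1}^pX_iX_i^\top\succeq\Big(1-K_2\,b\sqrt{\frac{m+\log(2/\zeta)}p}\Big)\mathbf I .$$
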